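\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Yb}{\bar{Y}_n}
\newcommand{\nuh}{\hat{\nu}_n}
\newcommand{\ph}{\hat{p}_n}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}

\begin{document}

\title{\large\bf Sharp Bounds for Negative Binomial Distributions Fitted to Poisson Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negative binomial distributions are often fitted to counts that may in fact be Poisson. Yang, Dousti Mousavi, Yu and Yang proved that, for a Poisson sample, the maximum likelihood estimate of the size parameter eventually attains any fixed upper bound, and the estimated success probability $\hat p$ tends to one. We show that both facts follow from an inequality valid for every dataset: $\hat p\ge\min\{1,\bar Y/S^2\}^3$, where $\bar Y$ and $S^2$ are the mean and variance of the data. The exponent $3$ is best possible. We then characterize all distributions for which the two conclusions hold, give a necessary and sufficient condition for a growing upper bound to be attained, and find the exact exponential rate for a fixed bound. We further prove that the fitted distribution recovers the Poisson distribution uniformly over all Poisson means, and that the worst-case mean squared error of $\hat p$ is asymptotically $2/n$. In contrast, the divergence of the size estimate is not uniform.
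\end{abstract}

\section{Introduction}

The two most common models for counts are the Poisson distribution, with probability mass function $f_\lambda(y)=e^{-\lambda}\lambda^y/y!$, and the negative binomial (NB) distribution, with
\[
f_{\nu,p}(y)=\frac{\Gamma(\nu+y)}{\Gamma(\nu)\,y!}\,p^\nu(1-p)^y,\qquad y=0,1,2,\ldots,
\]
where $\nu>0$ and $0<p<1$. The latter has mean $\mu=\nu(1-p)/p$ and variance $\mu/p$. It tends to Poisson$(\mu)$ as $\nu\to\infty$ with $\mu$ fixed. Yang et al.\ (2024) therefore use the parameters $(\mu,p)$ and let $p=1$ stand for Poisson$(\mu)$, which gives their \emph{extended NB family}.

The maximum likelihood estimate (MLE) $\nuh$ of $\nu$ has no closed form. Anscombe (1950) conjectured that the likelihood equation has one root if the variance $S_n^2$ of the data exceeds their mean $\Yb$, and none otherwise. This was proved by Simonsen (1976, 1980) and by Levin and Reeds (1977); see Dai et al.\ (2013) for computing the root. Since $\nuh$ may be infinite, programs often impose an upper bound $\nu\le\nu_{\max}$.

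What does the fit do when the data are Poisson$(\lambda)$? For fixed $\lambda$, it is classical that $\sqrt n/\nuh$ converges in distribution to the positive part of a normal variable (Moran, 1971; Lawless, 1987; see also Self and Liang, 1987). The work closest to ours is Yang et al.\ (2024, Theorems~3.4, 3.5 and 4.5). They proved that, with probability one, the constrained MLE equals any fixed $\nu_{\max}$ for all large $n$, that it diverges if $\nu_{\max}(n)\to\infty$, and that the MLE $\ph$ in the extended family tends to $1$. These theorems concern one fixed Poisson distribution and give no rates.

In this paper we first prove, in Section~\ref{sec:bound}, that every dataset with $\Yb>0$ satisfies
\[
\ph\ge\min\{1,\ \Yb/S_n^2\}^3 .
\]
This is a simplified form of the best possible lower bound for $\ph$ in terms of $S_n^2/\Yb$ (Theorem~\ref{thm:main}). To our knowledge it is new. The three theorems above follow from it by the strong law of large numbers. In Section~\ref{sec:sample} we determine how far those theorems extend:
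{\it (i)} their conclusions hold for a stationary ergodic sequence of counts if and only if its variance is finite and at most its mean (Theorem~\ref{thm:which});
{\it (ii)} the probability of missing a fixed $\nu_{\max}$ at some sample size $k\ge n$ is at most $e^{-nI}$, with an exact exponent $I$ (Theorem~\ref{thm:exp});
and {\it (iii)} a series test decides which growing bounds are eventually attained, the critical growth being $(\lambda/2)\sqrt{n/\log\log n}$ (Theorem~\ref{thm:test}).
In Section~\ref{sec:uniform} we let $\lambda$ vary freely. We find the limit laws of the MLE in all regimes (Theorem~\ref{thm:array}), prove that $\ph\to1$ uniformly in $\lambda\in(0,\infty)$, and show that $n\sup_\lambda E(1-\ph)^2\to2$ (Theorem~\ref{thm:uniform}). Section~\ref{sec:conclusion} has closing remarks. The proofs are in the Supplementary Material that follows the references.

\section{Bounding the MLE for Negative Binomial Distribution}\label{sec:bound}

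In this section, $Y_1,\ldots,Y_n$ are arbitrary nonnegative integers with empirical distribution $F_n$. We write $x_+=\max\{x,0\}$ and
\[
S_n^2=\frac1n\sum_{i=1}^n(Y_i-\Yb)^2,\qquad \Delta_n=S_n^2-\Yb,\qquad D_n=S_n^2/\Yb .
\]

\subsection{Likelihood equation}

Let $\Psi$ be the digamma function and $H_\nu(y)=\Psi(\nu+y)-\Psi(\nu)$ for real $y\ge0$. For an integer $y$, $H_\nu(y)=\sum_{j=0}^{y-1}(\nu+j)^{-1}$. If $Y$ has distribution $F$ on $\{0,1,\ldots\}$ with finite mean $\mu$, put
\[
G_F(\nu)=EH_\nu(Y)-\log(1+\mu/\nu),
\]
as in Yang et al.\ (2024). For a given $\nu$ the likelihood is maximized at $p=\nu/(\nu+\Yb)$. The resulting profile log-likelihood has derivative $ng_n(\nu)$, where $g_n=G_{F_n}$.

\begin{theorem}[Simonsen, 1976, 1980; Levin and Reeds, 1977]\label{thm:simonsen}
Let $\Yb>0$. Then $g_n$ has exactly one zero in $(0,\infty)$ if $\Delta_n>0$, and none if $\Delta_n\le0$.
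\end{theorem}

We let $\nuh$ be this zero if $\Delta_n>0$, and $\nuh=\infty$ otherwise. We put $\ph=(1+\Yb/\nuh)^{-1}$, with $1/\infty=0$. For a sample of zeros this gives $\nuh=\infty$ and $\ph=1$, and we set $D_n=1$.

If $\Yb>0$, then $g_n(0+)=\infty$ and $2\nu^2g_n(\nu)\to-\Delta_n$ as $\nu\to\infty$ (Yang et al., 2024, Lemma~2.1). So $g_n$ is positive to the left of $\nuh$ and negative to the right. For every dataset, therefore,
\begin{equation}\label{eq:sign}
\nuh<\nu\iff g_n(\nu)<0 .
\end{equation}
The MLE under the constraint $\nu\le\nu_{\max}$ is $\min\{\nuh,\nu_{\max}\}$, and the MLE in the extended family is $(\Yb,\ph)$. We say that $\nu_{\max}$ is \emph{attained} if $\nuh\ge\nu_{\max}$.

\subsection{Inequalities for the score function}

Our bound involves the function
\[
\kappa(\theta)=\frac{\theta^2}{2\{(1+\theta)\log(1+\theta)-\theta\}},\qquad\theta>0,
\]
whose reciprocal is familiar from Bennett's inequality.

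\begin{lemma}\label{lem:kappa}
The function $\kappa$ is strictly increasing, and $(1+\theta)^{1/3}\le\kappa(\theta)\le1+\theta/3$.
\end{lemma}

The next lemma is the main step. Its proof uses a Laplace transform, a tool that Levin and Reeds (1977) brought to this likelihood in order to count roots.

\begin{lemma}\label{lem:digamma}
Let $\mu,\nu>0$ and $d=\kappa(\mu/\nu)$. Then
\[
\frac{\mu}{\mu+d}\,H_\nu(\mu+d)>\log\Big(1+\frac\mu\nu\Big).
\]
\end{lemma}

We also need an expansion of $G_F$ whose remainder is controlled for both small and large means. Let $F$ have a finite fourth moment, mean $\mu$, variance $\sigma^2$ and third central moment $\mu_3$. Define
\begin{align}
\beta(F)&=2E\sum_{j=0}^{Y-1}j^2-\tfrac23\mu^3=\mu^2+\tfrac23(\mu_3-\mu)+(2\mu-1)(\sigma^2-\mu),\label{eq:beta}\\
K(F)&=\min\big\{E[Y^2(Y-1)^2]+\mu^4,\ \ 2EY^3+3E[(Y-\mu)^2\max(Y,\mu)^2]\big\}.\nonumber
\end{align}

\begin{lemma}\label{lem:expand}
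For every $\nu>0$, we have $|2\nu^2G_F(\nu)+\sigma^2-\mu-\beta(F)/\nu|\le K(F)/\nu^2$. In particular, every dataset satisfies
\begin{equation}\label{eq:expand}
\big|(\Delta_n)_+-\beta(F_n)/\nuh\big|\le K(F_n)/\nuh^2 .
\end{equation}
\end{lemma}

\subsection{A sharp bound for the MLE}

Lemmas~\ref{lem:kappa} and \ref{lem:digamma} lead to the central result of this paper.

\begin{theorem}\label{thm:main}
(i) If $F$ has mean $\mu\in(0,\infty)$ and variance $\sigma^2\le\mu\,\kappa(\mu/\nu)$, then $G_F(\nu)>0$.

(ii) Every dataset with $D_n>1$ satisfies
\begin{equation}\label{eq:main}
\nuh>\frac{\Yb}{\kappa^{-1}(D_n)},\qquad \ph>\frac1{1+\kappa^{-1}(D_n)}\ge\Big(\frac{\Yb}{S_n^2}\Big)^3 .
\end{equation}

(iii) For each $d>1$ there are datasets with $D_n\to d$ and $\ph\to1/(1+\kappa^{-1}(d))$. The exponent $3$ in \eqref{eq:main} cannot be replaced by a smaller number.
\end{theorem}

Since $\kappa>1$, part (i) contains the positivity of $G_F$ for Poisson $F$, which is Theorem~3.3 of Yang et al.\ (2024). Part (ii) says that the MLE of $p$ is never below the cube of its moment estimate. We will use it in the forms
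\begin{equation}\label{eq:use}
\Yb/\nuh\le(D_n^3-1)_+,\qquad 1-\ph\le3(D_n-1)_+,
\end{equation}
which hold for every dataset.

\section{Negative Binomial Estimates for Poisson and Other Samples}\label{sec:sample}

In this section, the distribution of the observations is fixed and $n$ grows. We ask for which distributions a fixed upper bound is attained, how quickly this happens, and how fast the bound may grow. The first answer requires neither independence nor a moment assumption.

\begin{theorem}\label{thm:which}
Let $Y_1,Y_2,\ldots$ be a stationary ergodic sequence in $\{0,1,\ldots\}$ with $P(Y_1>0)>0$.

(i) If $EY_1^2<\infty$ and ${\rm Var}(Y_1)\le EY_1$, then $\nuh\to\infty$ and $\ph\to1$ almost surely. Thus every fixed $\nu_{\max}$ is attained for all large $n$.

(ii) In every other case there is a constant $\nu_0<\infty$ such that, almost surely, $\nuh<\nu_0$ for all large $n$ and $\limsup_n\ph<1$.
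\end{theorem}

For the second question, let $Y\sim$ Poisson$(\lambda)$ and define
\[
s_b(y)=\log\Big(1+\frac b\nu\Big)+\frac{y-b}{\nu+b}-H_\nu(y),\qquad
I(\lambda,\nu)=\sup_{t\ge0,\ b>-\nu}\big\{-\log Ee^{ts_b(Y)}\big\}.
\]
The event in \eqref{eq:sign} says that a two-dimensional sample mean lies in a convex set. Such events are known to admit exponential bounds without a prefactor (Csisz\'ar, 1984), and we obtain one that covers all later sample sizes at once.

\begin{theorem}\label{thm:exp}
Let $Y_1,Y_2,\ldots$ be iid Poisson$(\lambda)$, and let $\lambda,\nu>0$. Then $0<I(\lambda,\nu)<\infty$, and
\[
P(\hat\nu_k<\nu\text{ for some }k\ge n)\le e^{-nI(\lambda,\nu)}\qquad\text{for every }n\ge1 .
\]
The exponent is exact: $n^{-1}\log P(\nuh<\nu)\to-I(\lambda,\nu)$. For fixed $\lambda$, we have $I(\lambda,\nu)\sim\lambda^2/(4\nu^2)$ as $\nu\to\infty$.
\end{theorem}

For $\lambda=10$ and $\nu_{\max}=10^4$, the last formula gives $1/I\approx4\times10^6$. This is consistent with the simulations in Table~S.1 of Yang et al.\ (2024), where the average constrained MLE is still near $6000$ at $n=10^4$.

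We answer the third question for a general distribution whose variance equals its mean.

\begin{theorem}\label{thm:test}
Let $Y_1,Y_2,\ldots$ be iid from $F$, with mean and variance both equal to $\mu>0$, and with $EY_1^{4+\delta}<\infty$ for some $\delta>0$. Put $\beta=\beta(F)$ and $\tau^2={\rm Var}\{(Y_1-\mu)^2-Y_1\}$. Then $\beta\ge\mu^2/3$. If $\tau=0$, then $\nuh=\infty$ for all $n$ almost surely. If $\tau>0$, the following hold.

(i) Almost surely, $\liminf_n\nuh\sqrt{(\log\log n)/n}=\beta/(\sqrt2\,\tau)$.

(ii) Let $\nu_{\max}(n)/\sqrt n$ be positive and nonincreasing, and put $\phi_n=\beta\sqrt n/(\tau\nu_{\max}(n))$. The probability that $\nu_{\max}(n)$ is attained for all large $n$ is $1$ if
\[
\sum_{n\ge1}\frac{\phi_n}{n}\,e^{-\phi_n^2/2}<\infty,
\]
and is $0$ otherwise.
\end{theorem}

\begin{example}{\bf Poisson observations}\quad{\rm
Here $\beta=\lambda^2$ and $\tau^2=2\lambda^2$. Almost surely,
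\[
\liminf_n\nuh\sqrt{\frac{\log\log n}{n}}=\frac\lambda2,\qquad
\limsup_n\,(1-\ph)\sqrt{\frac n{\log\log n}}=2 .
\]
The bound $\nu_{\max}(n)=\frac\lambda2\{n/(\log\log n+c\log\log\log n)\}^{1/2}$ is almost surely attained for all large $n$ if and only if $c>3/2$.}\hfill$\Box$
\end{example}

\section{Extended NB Estimates for Arbitrary Poisson Means}\label{sec:uniform}

In this section, the Poisson mean may be arbitrarily small or large relative to $n$.

\subsection{Limit laws with a varying mean}

The statistic $nD_n$ is Pearson's chi-square statistic, which is known to have normal or Poisson limits according to the sparsity of the counts (Morris, 1975; Rempa\l a and Weso\l owski, 2016). The next theorem shows that the MLE has the same regimes. For constant $\lambda_n$, part (i) is the classical result recalled in the Introduction.

\begin{theorem}\label{thm:array}
For each $n$, let $Y_1,\ldots,Y_n$ be iid Poisson$(\lambda_n)$, and suppose $n\lambda_n^2/2\to\gamma\in[0,\infty]$.

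(i) If $\gamma=\infty$, then $\lambda_n\sqrt{n/2}/\nuh$ and $\sqrt{n/2}\,(1-\ph)$ both converge in distribution to $Z_+$, where $Z$ is standard normal.

(ii) If $0<\gamma<\infty$, then $1/\nuh$ and $\sqrt{n/2}\,(1-\ph)$ converge in distribution to $(N/\gamma-1)_+$ and $(N-\gamma)_+/\sqrt\gamma$, respectively, where $N\sim$ Poisson$(\gamma)$.

(iii) If $\gamma=0$, then $P(\nuh=\infty)\to1$.
\end{theorem}

By part (ii), $\liminf_n\sup_\lambda P_\lambda(\nuh<\nu_{\max})>0$ for every fixed $\nu_{\max}>0$. So the divergence of $\nuh$ is not uniform in $\lambda$.

\subsection{Uniform recovery of the Poisson distribution}

The estimate of $p$, and the fitted distribution itself, do converge uniformly. Let $\hat Q_n$ be the extended NB distribution with parameters $(\Yb,\ph)$, and let $d_{\rm TV}$ denote total variation distance.

\begin{theorem}\label{thm:uniform}
Let $Y_1,Y_2,\ldots$ be iid Poisson$(\lambda)$.

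(i) For all $\lambda>0$, $n\ge1$ and $\epsilon\in(0,1)$,
\[
P_\lambda(1-\hat p_k>\epsilon\text{ for some }k\ge n)\le\frac{288}{n\epsilon^2}.
\]

(ii) For all $\lambda>0$ and $n\ge1$,
\[
E_\lambda(1-\ph)^2\le\frac{18}n,\qquad E_\lambda\,d_{\rm TV}^2\big(\hat Q_n,{\rm Poisson}(\lambda)\big)\le\frac{90}n .
\]

(iii) For each fixed $\lambda>0$, $nE_\lambda(1-\ph)^2\to1$, whereas
\[
\lim_{n\to\infty}\ n\,\sup_{\lambda>0}E_\lambda(1-\ph)^2=2 .
\]
\end{theorem}

\begin{example}{\bf A single pair of events}\quad{\rm
Let $\lambda=1/n$ and $n\ge4$. With probability $1/(2en)$, one observation is $2$ and the others are $0$. In that case $g_n(\Yb)=\frac12+\frac1{n+2}-\log2<0$, so $\ph<1/2$. Hence the order $1/n$ in part (i) cannot be improved, although the decay for each fixed $\lambda$ in Theorem~\ref{thm:exp} is exponential.}\hfill$\Box$
\end{example}

\section{Conclusion}\label{sec:conclusion}

A fitted NB distribution is close to a Poisson distribution whenever the variance-to-mean ratio of the data is not much above one, however the data were generated. The sharp form of this statement turns the consistency theorems of Yang et al.\ (2024) into necessary and sufficient conditions and exact rates. It also gives a further reason for their parameterization: $\ph$ converges uniformly over all Poisson means, while $1/\nuh$ does not. We have not tried to optimize the finite-sample constants $288$, $18$ and $90$.

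\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anscombe, F. J. (1950). Sampling theory of the negative binomial and logarithmic series distributions. {\it Biometrika} 37, 358--382.
\item Bai, Z. D. (1989). A theorem of Feller revisited. {\it Ann. Probab.} 17, 385--395.
\item Barbour, A. D., Holst, L. and Janson, S. (1992). {\it Poisson Approximation}. Oxford University Press.
\item Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. {\it Ann. Probab.} 12, 768--793.
\item Dai, H., Bao, Y. and Bao, M. (2013). Maximum likelihood estimate for the dispersion parameter of the negative binomial distribution. {\it Statist. Probab. Lett.} 83, 21--27.
\item Dembo, A. and Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Feller, W. (1946). The law of the iterated logarithm for identically distributed random variables. {\it Ann. of Math.} 47, 631--638.
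\item Lawless, J. F. (1987). Negative binomial and mixed Poisson regression. {\it Canad. J. Statist.} 15, 209--225.
\item Levin, B. and Reeds, J. (1977). Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. {\it Ann. Statist.} 5, 79--87.
\item Moran, P. A. P. (1971). Maximum-likelihood estimation in non-standard conditions. {\it Proc. Cambridge Philos. Soc.} 70, 441--450.
\item Morris, C. (1975). Central limit theorems for multinomial sums. {\it Ann. Statist.} 3, 165--188.
\item Rempa\l a, G. A. and Weso\l owski, J. (2016). Double asymptotics for the chi-square statistic. {\it Statist. Probab. Lett.} 119, 317--325.
\item Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. {\it J. Amer. Statist. Assoc.} 82, 605--610.
\item Simonsen, W. (1976, 1980). On the solution of a maximum-likelihood equation of the negative binomial distribution. {\it Scand. Actuar. J.} 1976, 220--231; correction, 1980.
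\item Yang, Y., Dousti Mousavi, N., Yu, Z. and Yang, J. (2024). From Poisson observations to fitted negative binomial distribution. arXiv:2404.07457. Numbering follows the version of April 2026.
\end{list}}

\clearpage
\centerline{\bf Supplementary Material}
\setcounter{section}{0}\setcounter{equation}{0}
\def\thesection{S\arabic{section}}\def\theequation{S.\arabic{equation}}

\section{Proofs}

\pf{Lemma~\ref{lem:kappa}}
Taylor's formula for $(1+\theta)\log(1+\theta)-\theta$ gives
\[
\frac1{\kappa(\theta)}=\int_0^1\frac{2(1-s)}{1+s\theta}\,ds .
\]
So $\kappa$ is strictly increasing. The density $2(1-s)$ has mean $1/3$, and Jensen's inequality gives $\kappa(\theta)\le1+\theta/3$.

With $a=1+\theta$, the lower bound reads $a\log a-a+1\le\frac12(a-1)^2a^{-1/3}$. Both sides and their first derivatives vanish at $a=1$. Their second derivatives are $a^{-1}$ and $(5a^{-1/3}+2a^{-4/3}+2a^{-7/3})/9$. The latter is at least $a^{-1}$ by the weighted arithmetic--geometric mean inequality.\hfill$\Box$

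\pf{Lemma~\ref{lem:digamma}}
We first show that
\begin{equation}\label{eq:hyp}
a\coth(ax)>b+\frac{e^{-bx}}{\sinh x}\qquad\text{for }x>0,\ a>1,\ 1\le b\le\frac{2a+1}3 .
\end{equation}
The right side increases in $b$, because $xe^{-bx}<\sinh x$. So we may take $b=(2a+1)/3$, which is at most $a$. The two sides then agree at $a=1$, and we compare their derivatives in $a$. Put $u=ax$. The derivative of the left side is
\[
\frac{\sinh u\cosh u-u}{\sinh^2u}=\frac{2\int_0^u\sinh^2v\,dv}{\sinh^2u}
\ge\frac{2\int_0^u\sinh^2v\cosh v\,dv}{\sinh^2u\,\cosh u}=\frac23\tanh u .
\]
Since $x/\sinh x$ decreases, $bx\le u$ and $u>\tanh u$, the derivative of the right side is
\[
\frac23\Big(1-\frac{xe^{-bx}}{\sinh x}\Big)\le\frac23\Big(1-\frac{ue^{-u}}{\sinh u}\Big)
<\frac23\Big(1-\frac{e^{-u}}{\cosh u}\Big)=\frac23\tanh u .
\]
This proves \eqref{eq:hyp}.

Now let $\theta=\mu/\nu$, $a=1+\theta$ and $b=2d-1$. By Lemma~\ref{lem:kappa}, $1\le b\le(2a+1)/3$. Gauss's integral for $\Psi$ and Frullani's integral for the logarithm give
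\[
\Psi(z+c)-\log z=\int_0^\infty e^{-zt}\Big(\frac1t-\frac{e^{-ct}}{1-e^{-t}}\Big)dt,\qquad z>0,\ c\ge0 .
\]
Apply this with $(z,c)=(a\nu,d)$ and $t=2x$, then with $(z,c)=(\nu,0)$ and $t=2ax$, and subtract. By \eqref{eq:hyp},
\[
H_\nu(\mu+d)-\log a=\int_0^\infty e^{-2a\nu x}\Big\{a+a\coth(ax)-\frac{e^{-bx}}{\sinh x}\Big\}dx
>\frac{a+b}{2a\nu}=\frac{\theta+2d}{2a\nu}.
\]
The equation $d=\kappa(\theta)$ says that $2da\log a=\theta(\theta+2d)$. Hence the last fraction equals $(d/\mu)\log a$, which proves the lemma.\hfill$\Box$

\pf{Lemma~\ref{lem:expand}}
For a function $\varphi$, put $L\varphi=E\sum_{j=0}^{Y-1}\varphi(j)-\int_0^\mu\varphi(x)\,dx$. The values of $L$ at $1$, $x$, $x^2$ and $(\nu+x)^{-1}$ are $0$, $(\sigma^2-\mu)/2$, $\beta(F)/2$ and $G_F(\nu)$. With $f(x)=x^3/(\nu+x)$,
\[
\frac1{\nu+x}=\frac1\nu-\frac x{\nu^2}+\frac{x^2}{\nu^3}-\frac{f(x)}{\nu^3}.
\]
It therefore suffices to show that $2\nu|Lf|\le K(F)$. From $0\le f(x)\le x^3/\nu$ we get $4\nu|Lf|\le E[Y^2(Y-1)^2]+\mu^4$. For the other bound, write
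\[
Lf=E\Big[\sum_{j=0}^{Y-1}f(j)-\int_0^Yf\Big]+E\Big[\int_\mu^Yf-f(\mu)(Y-\mu)\Big].
\]
Since $f$ increases and $f(0)=0$, the first bracket lies in $[-Y^3/\nu,0]$. Since $0\le f'(x)\le3x^2/\nu$, the second lies between $0$ and $3(Y-\mu)^2\max(Y,\mu)^2/(2\nu)$. This proves the first assertion.

If $\Delta_n>0$, then \eqref{eq:expand} is the case $F=F_n$, $\nu=\nuh$. Otherwise both of its sides vanish.\hfill$\Box$

\pf{Theorem~\ref{thm:main}}
(i) The function
\[
y\mapsto\frac{H_\nu(y)}y=\sum_{j\ge0}\frac1{(\nu+j)(\nu+j+y)}
\]
is decreasing and convex on $(0,\infty)$. The size-biased probabilities $yP(Y=y)/\mu$ have mean $\mu+\sigma^2/\mu$, which is at most $\mu+d$ for $d=\kappa(\mu/\nu)$. Jensen's inequality and Lemma~\ref{lem:digamma} give
\[
EH_\nu(Y)=\mu\sum_{y\ge1}\frac{yP(Y=y)}\mu\cdot\frac{H_\nu(y)}y\ge\mu\,\frac{H_\nu(\mu+d)}{\mu+d}>\log\Big(1+\frac\mu\nu\Big).
\]

(ii) Since $G_{F_n}(\nuh)=0$, part (i) forces $D_n>\kappa(\Yb/\nuh)$. By Lemma~\ref{lem:kappa}, $\kappa$ is an increasing bijection from $(0,\infty)$ onto $(1,\infty)$, and $1+\kappa^{-1}(D_n)\le D_n^3$. This gives \eqref{eq:main}.

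(iii) Take one observation equal to $0$ and $n-1$ equal to $k=\lfloor dn\rfloor$. Then $D_n=k/n\to d$, $\Yb\to\infty$ and $k=\Yb+D_n$. Fix $\theta>0$, and let $a=1+\theta$ and $\nu=\Yb/\theta$. From $\Psi(z)=\log z-1/(2z)+O(z^{-2})$ we get
\[
g_n(\nu)=\frac{\theta\nu}{\theta\nu+D_n}\Big\{\log a+\frac{\theta+2D_n}{2a\nu}+O(\nu^{-2})\Big\}-\log a .
\]
Hence
\[
\nu g_n(\nu)\to\frac{\theta+2d}{2a}-\frac{d\log a}\theta=\frac\theta{2a}\Big(1-\frac d{\kappa(\theta)}\Big).
\]
The limit is negative for every $\theta<\kappa^{-1}(d)$. By \eqref{eq:sign} and part (ii), $\Yb/\nuh\to\kappa^{-1}(d)$, which is the first claim. If $\ph\ge D_n^{-r}$ held for all datasets with $D_n>1$, we would thus have $1+\theta\le\kappa(\theta)^r\le(1+\theta/3)^r$ for all $\theta>0$. Letting $\theta\to0$ gives $r\ge3$.\hfill$\Box$

\pf{Theorem~\ref{thm:which}}
Let $F$ be the distribution of $Y_1$, and $\mu\in(0,\infty]$ its mean. In case (i), the ergodic theorem gives $\Yb\to\mu$ and $\lim D_n\le1$ almost surely, so \eqref{eq:use} applies.

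In case (ii), it suffices by \eqref{eq:sign} to find $\nu_0$ with $g_n(\nu_0)<0$ for all large $n$ almost surely, because then $\limsup\ph\le\nu_0/(\nu_0+\mu)<1$. Suppose first that $\mu<\infty$, so that the variance $\sigma^2$ lies in $(\mu,\infty]$. By monotone convergence, as $\nu\to\infty$,
\[
\nu^2G_F(\nu)=\int_0^\mu\frac{x\,dx}{1+x/\nu}-E\sum_{j=0}^{Y_1-1}\frac j{1+j/\nu}\longrightarrow\frac{\mu-\sigma^2}2<0 .
\]
Choose $\nu_0$ with $G_F(\nu_0)<0$. The ergodic theorem gives $g_n(\nu_0)\to G_F(\nu_0)$.

Suppose next that $\mu=\infty$, so that $\Yb\to\infty$. Choose $c>0$ with $P(Y_1>c)<1/2$. The proportion $\epsilon_n$ of observations above $c$ eventually lies in $(0,1/2)$. Use $H_1(y)\le1+\log(1+y)$, and apply Jensen's inequality to the observations above $c$. This gives
\[
\frac1n\sum_{i=1}^nH_1(Y_i)\le1+\log(1+c)+\epsilon_n\log\frac{1+\Yb}{\epsilon_n}
\le2+\log(1+c)+\frac12\log(1+\Yb).
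\]
Thus $g_n(1)\to-\infty$, and we take $\nu_0=1$.\hfill$\Box$

\pf{Theorem~\ref{thm:exp}}
Write $I=I(\lambda,\nu)$.

{\it Upper bound.} Concavity of the logarithm gives $k^{-1}\sum_{i\le k}s_b(Y_i)\ge-g_k(\nu)$. Fix $t\ge0$ and $b>-\nu$ with $\rho=Ee^{ts_b(Y_1)}\le1$. The process $M_k=\rho^{-k}\exp\{t\sum_{i\le k}s_b(Y_i)\}$ is a nonnegative martingale with mean one. If $\hat\nu_k<\nu$ for some $k\ge n$, then $M_k\ge\rho^{-n}$ by \eqref{eq:sign}. By Ville's maximal inequality this has probability at most $\rho^n$. Optimizing over $t$ and $b$ gives $e^{-nI}$.

{\it Exactness.} The vector $V_i=(Y_i,H_\nu(Y_i))$ has a finite moment generating function everywhere. Its Cram\'er rate function $\Lambda^*$ is convex, has compact level sets, and vanishes only at $EV_1$. By \eqref{eq:sign}, $\nuh<\nu$ if and only if $\bar V_n$ lies in the open convex set
\[
O=\{(x,z):x>-\nu,\ z<\log(1+x/\nu)\}.
\]
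Put $J=\inf_O\Lambda^*$. Cram\'er's theorem (Dembo and Zeitouni, 1998, Section~2.2) gives $\liminf n^{-1}\log P(\nuh<\nu)\ge-J$, and hence $I\le J$.

Theorem~\ref{thm:main}(i) shows that $EV_1$ is outside the closure of $O$, so $J>0$. The function $\Lambda^*$ is finite at each atom of $V_1$. For a large integer $y$, the midpoint of the atoms $(0,0)$ and $(y,H_\nu(y))$ is in $O$, so $J<\infty$.

It remains to prove $I\ge J$. The convex set $B=\{\Lambda^*<J\}$ contains $EV_1$ and is disjoint from $O$. There is therefore an affine function $\ell$ with $\ell\le0$ on $B$, $\ell>0$ on $O$, and $\inf_O\ell=0$. The supporting lines of $O$ are the tangents to its boundary and the asymptote $x=-\nu$. The asymptote is excluded by $\ell(EV_1)\le0$. After rescaling, then, $\ell(V_1)=s_b(Y_1)$ for some $b>-\nu$.

By the contraction principle, the Cram\'er rate function of $s_b(Y_1)$ is $r(u)=\inf\{\Lambda^*(v):\ell(v)=u\}$. It is at least $J$ for all $u>0$, and finite for some $u>0$. Convexity then gives $r(0)\ge J$. Since $Es_b(Y_1)\le0$, we have $r(0)=\sup_{t\ge0}\{-\log Ee^{ts_b(Y_1)}\}\le I$. Thus $I=J$.

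{\it Large $\nu$.} Take $b=\lambda$ and $t=\nu$. We have $\nu s_\lambda(y)\le\lambda+y$, and
\[
\nu^2s_\lambda(y)=\sum_{j=0}^{y-1}\frac{j\nu}{\nu+j}-\frac{\lambda\nu(y-\lambda)}{\nu+\lambda}-\int_0^\lambda\frac{x\nu\,dx}{\nu+x}
\longrightarrow\frac{(y-\lambda)^2-y}2 .
\]
Here $|\nu^2s_\lambda(y)|$ is at most a constant times $1+y^2$. Since $0\le e^z-1-z\le z^2e^{z_+}/2$ and $E\{(Y_1-\lambda)^2-Y_1\}^2=2\lambda^2$, dominated convergence gives
\[
\nu^2E\{e^{\nu s_\lambda(Y_1)}-1-\nu s_\lambda(Y_1)\}\to\lambda^2/4 .
\]
For $F={\rm Poisson}(\lambda)$, Lemma~\ref{lem:expand} gives $\nu^3Es_\lambda(Y_1)=-\nu^3G_F(\nu)\to-\lambda^2/2$. Hence $\liminf\nu^2I\ge\lambda^2/4$.

Conversely, let $Q$ be the NB distribution with size $\nu$ and mean $\lambda$. Its score has mean zero, that is, $G_Q(\nu)=0$ (Yang et al., 2024, Lemma~3.2). So $E_Qs_b(Y)\ge0$ for every $b$, and Jensen's inequality yields
\[
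I\le E_Q\log\frac{Q(Y)}{f_\lambda(Y)}
=E_Q\sum_{j=0}^{Y-1}\log\Big(1+\frac j\nu\Big)-(\nu+\lambda)\log\Big(1+\frac\lambda\nu\Big)+\lambda .
\]
The $k$th factorial moment of $Q$ is $\lambda^k\prod_{j=0}^{k-1}(1+j/\nu)$. Expanding the logarithms, the right side is
\[
\frac{\lambda^2(1+1/\nu)}{2\nu}-\frac1{2\nu^2}\Big(\frac{\lambda^3}3+\frac{\lambda^2}2\Big)-\frac{\lambda^2}{2\nu}+\frac{\lambda^3}{6\nu^2}+O(\nu^{-3})
=\frac{\lambda^2}{4\nu^2}+O(\nu^{-3}).
\]
This completes the proof.\hfill$\Box$

\pf{Theorem~\ref{thm:test}}
The Cauchy--Schwarz inequality gives $EY_1^3\ge(EY_1^2)^2/\mu=\mu(1+\mu)^2$. Hence $\mu_3\ge\mu-\mu^2$, and $\beta\ge\mu^2/3$ by \eqref{eq:beta}. The variables $X_i=(Y_i-\mu)^2-Y_i$ have mean zero, and
\begin{equation}\label{eq:X}
\Delta_n=\bar X_n-(\Yb-\mu)^2 .
\end{equation}
If $\tau=0$, then $\Delta_n\le0$ and $\nuh=\infty$. Assume now that $\tau>0$. All estimates below hold almost surely.

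By the law of the iterated logarithm, $\Yb-\mu$ and $\Delta_n$ are $O(r_n)$, where $r_n=\sqrt{(\log\log n)/n}$. So $1/\nuh=O(r_n)$ by \eqref{eq:use}. The strong law gives $K(F_n)=O(1)$. The Marcinkiewicz--Zygmund strong law with exponent $4/3$, applied to the first three powers of $Y_i$, gives $\beta(F_n)-\beta=o(n^{-1/4})$. Now \eqref{eq:expand} and \eqref{eq:X} yield $\beta/\nuh=(\bar X_n)_++O(n^{-1/4}r_n)$. Therefore
\begin{equation}\label{eq:W}
W_n:=\frac{\beta\sqrt n}{\tau\nuh}=(Z_n)_++o(1/\log n),\qquad\text{where }Z_n=\frac{\sqrt n\,\bar X_n}\tau .
\end{equation}
Part (i) follows from $\limsup Z_n/\sqrt{2\log\log n}=1$.

For (ii), note that $\nu_{\max}(n)$ is missed exactly when $W_n>\phi_n$. If $\phi_n$ is bounded, the series diverges and (i) gives the claim. So let $\phi_n\uparrow\infty$. We use the following theorem of Feller (1946); see Bai (1989) for a corrected proof. For centered iid summands with a finite moment of some order above two, and a positive nondecreasing sequence $\psi_n$, the probability that the standardized sum $Z_n$ exceeds $\psi_n$ infinitely often is $0$ or $1$ according as $\sum n^{-1}\psi_ne^{-\psi_n^2/2}$ converges or diverges.

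Both sequences $\psi_n=\phi_n\pm1/\phi_n$ are eventually positive and nondecreasing. The terms of their series are within constant factors of those for $\phi_n$. For large $n$, both $W_n$ and $Z_n$ are below $\log n$, so either can exceed $\phi_n$ only if $1/\phi_n>1/\log n$. By \eqref{eq:W}, for all large $n$,
\[
Z_n>\phi_n+1/\phi_n\ \Longrightarrow\ W_n>\phi_n\ \Longrightarrow\ Z_n>\phi_n-1/\phi_n .
\]
Feller's theorem now gives (ii).\hfill$\Box$

\pf{Theorem~\ref{thm:array}}
Write $\lambda=\lambda_n$ and $\hat\theta=\Yb/\nuh$, so that $1-\ph=\hat\theta/(1+\hat\theta)$. For later use we also find the limit of $U_n=\sqrt{n/2}\,(D_n-1)$.

(i) By passing to subsequences, we may assume that $\lambda\le1$ for all $n$, or that $\lambda\ge1$ for all $n$. For each fixed $r$, we have $E[Y_1^r;Y_1\ge2]=O(\lambda^2)$ in the first case and $E|Y_1-\lambda|^r=O(\lambda^{r/2})$ in the second. Hence $X_i=(Y_i-\lambda)^2-Y_i$, which has variance $2\lambda^2$, satisfies $EX_i^4=O(\lambda^2+\lambda^4)$. Lyapunov's condition holds because $n\lambda^2\to\infty$. Also $\Yb-\lambda=O_P(\sqrt{\lambda/n})=o_P(\lambda)$. By \eqref{eq:X}, both $\sqrt{n/2}\,\Delta_n/\lambda$ and $U_n$ converge in distribution to $Z$. Then \eqref{eq:use} gives
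\[
\hat\theta=O_P(n^{-1/2}),\qquad 1/\nuh=O_P(\lambda^{-1}n^{-1/2}).
\]

We claim that
\begin{equation}\label{eq:BK}
\beta(F_n)=\lambda^2\{1+o_P(1)\},\qquad K(F_n)=O_P(\lambda^2+\lambda^3).
\end{equation}
Suppose $\lambda\le1$. The variable $2\sum_{j=0}^{Y_1-1}j^2$ has mean $\lambda^2+2\lambda^3/3$ and variance $O(\lambda^2)$. Its sample average thus has error $O_P(\lambda/\sqrt n)=o_P(\lambda^2)$. The first expressions for $\beta$ and $K$ give \eqref{eq:BK}.

Suppose $\lambda\ge1$, and put $A_r=n^{-1}\sum_i(Y_i-\lambda)^r$. The third central sample moment is $A_3-3A_1A_2+2A_1^3=\lambda+O_P(\lambda^{3/2}/\sqrt n)$. The second and fourth are $O_P(\lambda)$ and $O_P(\lambda^2)$. Also $(2\Yb-1)\Delta_n=O_P(\lambda^2/\sqrt n)$ and $\max(Y_i,\Yb)^2\le2(Y_i-\Yb)^2+2\Yb^2$. The second expressions for $\beta$ and $K$ give \eqref{eq:BK}.

Consequently $K(F_n)/\nuh=O_P\{(\lambda+\lambda^2)/\sqrt n\}=o_P(\lambda^2)$. So \eqref{eq:expand} becomes $(\Delta_n)_+=\{1+o_P(1)\}\lambda^2/\nuh$, and both limits follow.

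(ii) Put $T=\sum_iY_i$ and $C=\sum_i\binom{Y_i}2$. Whenever $T>0$,
\begin{equation}\label{eq:coll}
D_n-1=\frac{2C}T-\frac Tn=\Yb\Big(\frac{2nC}{T^2}-1\Big).
\end{equation}
If all observations are at most $2$, then $C$ is the number of twos, and
\[
g_n(\nu)=\frac{\Yb}\nu-\frac{C}{n\nu(\nu+1)}-\log\Big(1+\frac{\Yb}\nu\Big).
\]
If also $\nuh<\infty$, the likelihood equation becomes
\begin{equation}\label{eq:sparse}
\frac{C}{T(1+\nuh)}=1-\frac{\log(1+\hat\theta)}{\hat\theta}=\int_0^1\frac{s\hat\theta\,ds}{1+s\hat\theta}
\ \in\ \Big[\frac{\hat\theta}{2(1+\hat\theta)},\ \frac{\hat\theta}2\Big].
\end{equation}

In the present regime, $P(\max_iY_i\ge3)\le n\lambda^3/6\to0$. The number of twos converges in distribution to $N$, and $T^2/(2n)=n\Yb^2/2\to\gamma$ in probability. By \eqref{eq:coll}, $U_n$ converges in distribution to $(N-\gamma)/\sqrt\gamma$. So $\hat\theta\to0$ in probability by \eqref{eq:use}. When $T>0$, we have $\nuh<\infty$ exactly if $2nC/T^2>1$, and \eqref{eq:sparse} then gives
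\[
\frac{2nC}{T^2}\le1+\frac1{\nuh}\le(1+\hat\theta)\frac{2nC}{T^2}.
\]
Hence $1/\nuh=(2nC/T^2-1)_++o_P(1)$, and both limits follow.

(iii) We have $P(\max_iY_i\ge2)\le n\lambda^2/2\to0$, and $\Delta_n\le0$ for data in $\{0,1\}$.\hfill$\Box$

\pf{Theorem~\ref{thm:uniform}}
(i) Averages of iid variables $\xi_i$ form a reverse martingale. Doob's inequality therefore gives
\begin{equation}\label{eq:doob}
P\Big(\sup_{k\ge m}|\bar\xi_k-E\xi_1|>x\Big)\le\frac{{\rm Var}(\xi_1)}{mx^2}.
\end{equation}
Let $\eta=\epsilon/3$. By \eqref{eq:use}, $1-\hat p_k>\epsilon$ implies $\Delta_k>\eta\bar Y_k>0$.

Suppose $\lambda\ge\eta/2$. By \eqref{eq:X} with $\mu=\lambda$, this event implies
\[
\bar X_k>\eta\lambda+\eta(\bar Y_k-\lambda)+(\bar Y_k-\lambda)^2\ge\eta\lambda-\eta^2/4\ge\eta\lambda/2 .
\]
By \eqref{eq:doob}, the probability that this happens for some $k\ge n$ is at most $8/(n\eta^2)$.

Suppose $\lambda<\eta/2$. Then $\lambda<1/6$ and $q=1-e^{-\lambda}\ge11\lambda/12$. Let $R_k$ count the nonzero values among $Y_1,\ldots,Y_k$, and let $\xi_j$ be the value of $Y(Y-1)$ at the $j$th nonzero observation. The $\xi_j$ are iid and independent of $R_n\sim{\rm Binomial}(n,q)$, with
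\[
E\xi_1=\frac{\lambda^2}q\le\frac{6\eta}{11},\qquad E\xi_1^2=\frac{2\lambda^2+4\lambda^3+\lambda^4}q\le\frac{2.7\lambda^2}q .
\]
If $\Delta_k>\eta\bar Y_k>0$ for some $k\ge n$, then $\sum_{i\le k}Y_i(Y_i-1)>\eta R_k>0$. So $\bar\xi_r>\eta$ for some $r\ge\max(R_n,1)$. We have $E\{1/\max(R_n,1)\}\le2E\{1/(R_n+1)\}\le2/(nq)$. Applying \eqref{eq:doob} conditionally on $R_n$ bounds the probability by
\[
\frac{2.7\lambda^2}q\cdot\frac2{nq}\cdot\Big(\frac{11}{5\eta}\Big)^2\le\frac{32}{n\eta^2}=\frac{288}{n\epsilon^2}.
\]

(ii) We keep the notation $T$, $C$, $\hat\theta$ and $U_n$ of the preceding proof. Given $T$, the sample arises by placing $T$ balls independently and uniformly in $n$ cells. The number $C$ of pairs sharing a cell is a sum of $\binom T2$ pairwise independent Bernoulli$(1/n)$ variables. By \eqref{eq:coll}, for $T\ge1$,
\[
E\{(D_n-1)^2\mid T\}=\frac{2(n-1)(1-1/T)+1}{n^2}\le\frac2n .
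\]
Since $D_n=1$ when $T=0$, we get $EU_n^2\le1$. By \eqref{eq:use},
\begin{equation}\label{eq:dom}
n(1-\ph)^2\le18U_n^2,
\end{equation}
which proves the first bound.

A Poisson mixture with random mean $\Lambda$ is within ${\rm Var}(\Lambda)/E\Lambda$ of Poisson$(E\Lambda)$ in total variation (Barbour et al., 1992, Theorem~1.C). An NB distribution is a gamma mixture for which this ratio is $\mu/\nu$. Hence
\[
d_{\rm TV}\big(\hat Q_n,{\rm Poisson}(\Yb)\big)\le\min(1,\hat\theta)\le2(1-\ph).
\]
The Hellinger affinity of Poisson$(m)$ and Poisson$(\lambda)$ is $A=\exp\{-(\sqrt m-\sqrt\lambda)^2/2\}$. Their total variation distance is therefore at most $\sqrt{1-A^2}\le|m-\lambda|/\sqrt\lambda$. Taking $m=\Yb$, Minkowski's inequality bounds the second expectation in (ii) by $(2\sqrt{18}+1)^2/n<90/n$.

(iii) Consider a sequence $\lambda_n$ with $n\lambda_n^2/2\to\gamma\in[0,\infty]$, possibly along a subsequence.

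Suppose $\gamma>0$. The preceding proof shows that $U_n$ converges in distribution to a variable $U$ with $EU^2=1$, namely $Z$ or $(N-\gamma)/\sqrt\gamma$. As $EU_n^2\le1$, Fatou's lemma gives $EU_n^2\to EU^2$. Hence $U_n^2$ is uniformly integrable. By \eqref{eq:dom} and Theorem~\ref{thm:array},
\[
nE(1-\ph)^2\to2EU_+^2\le2 .
\]
The limit is $1$ when $\gamma=\infty$, which covers fixed $\lambda$. For $0<\gamma\le1$ it is $2(1-\gamma e^{-\gamma})$. Letting $\gamma\downarrow0$ shows that $\liminf n\sup_\lambda E_\lambda(1-\ph)^2\ge2$.

Suppose $\gamma=0$. On $\{C=0\}$ we have $\ph=1$. On $\{C=1\}$ all observations are at most $2$, and \eqref{eq:sparse} gives $1-\ph\le2/T$. Since $P(C=1\mid T)\le T^2/(2n)$, this event contributes at most $2/n$ to $E(1-\ph)^2$. On $\{C\ge2\}$, \eqref{eq:use} and \eqref{eq:coll} give
\[
(1-\ph)^2\le36C^2/T^2\le72C(C-1)/T^2 .
\]
Pairwise independence gives $E\{C(C-1)\mid T\}\le T^4/(4n^2)$. So this event contributes at most $18ET^2/n^2=18(\lambda_n^2+\lambda_n/n)=o(1/n)$.

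Thus $\limsup nE(1-\ph)^2\le2$ for every $\gamma\in[0,\infty]$. Every sequence in $[0,\infty]$ has a convergent subsequence, so the same bound holds along an arbitrary sequence $\lambda_n$. Hence $\limsup n\sup_\lambda E_\lambda(1-\ph)^2\le2$.\hfill$\Box$

\end{document}
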